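\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,url}

\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ee}{\varepsilon}
\newcommand{\SPC}{\mathtt{SPC}}
\newcommand{\SAMP}{\mathtt{SAMP}}

\begin{document}

\title{A Short Proof that Subsampling Amplifies Statistical Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Subsampling Amplifies Statistical Privacy}
\institute{}
\maketitle

\begin{abstract}
Statistical privacy (SP) protects a database entry against an adversary who knows how the
entries are distributed, but has not seen them. Breutigam and Reischuk have shown that
answering a query on $m$ random entries out of $n$ multiplies both $e^\ee-1$ and $\delta$ by
$m/n$, where $\delta$ is averaged over the samples that contain the protected entry. Their
proof uses two couplings and the advanced joint convexity of $\alpha$-divergences.

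We prove this theorem in a few lines without these tools. After conditioning on $m-1$
suitably chosen indices of the sample, the probability of an event is confined to an
interval, and the protected entry can move it by at most $m/n$ times the length of that
interval. The same fact gives a direct proof of the subsampling theorem for trade-off
functions, and a bound for sampling with replacement that holds for all queries.
\keywords{privacy \and sampling \and trade-off function}
\end{abstract}

\section{Introduction}

Random sampling is part of many algorithms that handle sensitive data. It also protects the
data, since an entry that is not drawn cannot affect the result. For differential privacy
(DP) this effect is well understood \cite{KLN11,LQS12,BBG18}. If the adversary is uncertain
about the other entries, even an exact answer may be private \cite{BBG11,BGKS13}.
\emph{Statistical privacy} \cite{BR25a} is a model of this kind. Breutigam and Reischuk have
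analyzed subsampling in this model \cite{BR25b} and later applied their framework to
composition \cite{BR26}. Their main theorem \cite[Theorem~1]{BR25b} says that sampling
without replacement at rate $\lambda=m/n$ achieves the parameters
\[ \bigl(\log(1+\lambda(e^\ee-1)),\ \lambda\,\SPC(\ee)\bigr), \]
where $\SPC$ is an average of the privacy curves of the individual samples. The DP theorem
does not apply here as it stands: the query need not have any DP guarantee, and each sample
may have its own $\delta$.

The earlier proofs known to us share one plan. They consider three cases: the critical entry
is drawn and has value $v$, it is drawn and has value $w$, or it is not drawn. The first case
is compared with each of the other two. The comparison with the third requires a matching
between samples that contain the entry and samples that do not. For a particular mechanism,
Lin, Wang and Rane \cite{LWR13} obtain this matching by double counting. Balle, Barthe and
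Gaboardi \cite{BBG18} express it as a coupling and join the two comparisons by advanced joint
convexity. The proof in \cite{BR25b} follows them and adds a lemma to handle the random value
of the entry that replaces the critical one. The simplest version of the plan that we know is
Ullman's proof for DP \cite{U17}, see also \cite{D25}, which works directly with the three
conditional probabilities of an event.

We avoid the matching and the second comparison. Every sample, with or without the critical
index, contains a uniformly distributed set $R$ of $m-1$ other indices. Given $R$, only one
argument of the query is left open, so it suffices to know the infimum and the supremum of a
function of one variable. The privacy of the query is used once, to compare these two
numbers. It is irrelevant which entry replaces the critical one and how it is distributed.

The elementary ingredients have precedents. Splitting a sample into $R$ and one more index is
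the recursion behind Floyd's sampling algorithm \cite{BF87}. Bounding a difference of means
by the range of a function is standard in local privacy \cite{DJW13}. Our last inequality,
which bounds a minimum by a mean, is the idea that also finishes Ullman's proof. Our
contribution is the reduction to one argument and the resulting Lemma~\ref{lem:interval}, in
which no privacy parameter occurs. We obtain:
\begin{itemize}
\item a self-contained proof of the main theorem of \cite{BR25b} at full strength, consisting
  of Lemma~\ref{lem:interval} and one chain of inequalities;
\item a proof of the trade-off version that does not convert to $(\ee,\delta)$-pairs and
  back, as is done in \cite{DRS22,BR25b};
\item a bound for sampling with replacement without the conditions imposed in \cite{BR25b},
  at the price of the rate $m/n$ in place of $1-(1-1/n)^m$.
\end{itemize}

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:sub} proves the lemma. The main
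theorem follows in Section~\ref{sec:wor}. The rest of Section~\ref{sec:amp} treats the other
sampling techniques, and Section~\ref{sec:tradeoff} treats trade-off functions.

\section{Preliminaries}\label{sec:prelim}

The definitions are those of \cite{BR25a,BR25b}, with suprema in place of maxima. All sets
and functions are assumed to be measurable, and $\ee\ge0$ throughout.

\begin{definition}[Databases and Queries]\upshape
A \emph{database} $\D=(I_1,\dots,I_n)$ consists of independent random entries with values in
a set $W$. Their distributions may differ, and $\mu$ denotes the product distribution.
Replacing $I_j$ by the constant $w\in W$ gives $\D_{j,w}$. A \emph{query} $F$ is a family of
symmetric functions $W^m\to A$, one for each size $m$.
\end{definition}

We also allow $F$ to use independent randomness of its own. Symmetry then means that the
distribution of the answer does not depend on the order of the arguments. Symmetry is a
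standing assumption in \cite{BR25b}, and Remark~\ref{rem:asym} removes it from the main
theorem. We do not need the entries to have a common support.

\begin{definition}[Statistical Privacy]\upshape
The \emph{privacy curve} of two random variables $X,Y$ on $A$ is
\[ \Delta_{X,Y}(\ee)\ :=\ \sup_{S\subseteq A}\ \bigl(\Pr[X\in S]-e^\ee\Pr[Y\in S]\bigr). \]
A mechanism $M$ achieves \emph{$(\ee,\delta)$-statistical privacy} for $\mu$ if
$\Delta_{M(\D_{j,v}),M(\D_{j,w})}(\ee)\le\delta$ for all $j$ and all $v,w\in W$. For $M=F$
the least such $\delta$ is denoted by $\Phi_{\mu,F}(\ee)$.
\end{definition}

\section{Subsampling}\label{sec:sub}

\begin{definition}[Subsampling]\upshape
A \emph{template} is a sequence $\tau=(\tau_1,\dots,\tau_m)$ of indices. It selects the
sample $\SAMP_\tau(x_1,\dots,x_n)=(x_{\tau_1},\dots,x_{\tau_m})$. A \emph{sampling technique}
$\T$ is a random template that is independent of the database. For $1\le m\le n$,
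\emph{sampling without replacement} $\T_{n,m}$ is uniform on the injective templates of size
$m$.
\end{definition}

\begin{definition}[Sampling Privacy Curve]\label{def:spc}\upshape
For an index $j$ and a template $\tau$ put
\[ \delta^j_\tau(\ee)\ :=\ \sup_{v,w\in W}\
   \Delta_{F(\SAMP_\tau(\D_{j,v})),\,F(\SAMP_\tau(\D_{j,w}))}(\ee). \]
The \emph{sampling privacy curves} of a technique $\T$ are
\[ \SPC^j_{F,\mu,\T}(\ee):=\E_{\tau\sim\T}\bigl[\delta^j_\tau(\ee)\bigm| j\in\tau\bigr],
   \qquad \SPC_{F,\mu,\T}(\ee):=\max_j\ \SPC^j_{F,\mu,\T}(\ee). \]
\end{definition}

Now let $\T=\T_{n,m}$ and $\lambda=m/n$. Fix a critical index $j$ and an event $S\subseteq A$.
We have to control how
\[ P_w\ :=\ \Pr\bigl[F(\SAMP_\T(\D_{j,w}))\in S\bigr] \]
depends on $w$. For a set $R$ of $m-1$ indices different from $j$ and for $x\in W$ let
\[ g_R(x)\ :=\ \Pr\bigl[F(x,(I_i)_{i\in R})\in S\bigr]. \]
With $R$ uniformly distributed over all such sets, put
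\[ a:=\E_R[\,\inf g_R\,],\qquad b:=\E_R[\,\sup g_R\,]. \]

\begin{lemma}\label{lem:interval}
For all $v,w\in W$,
\[ a\le P_w\le b \qquad\text{and}\qquad P_v-P_w\le\lambda\,(b-a). \]
\end{lemma}

\begin{proof}
Draw the sample by putting $1,\dots,n$ in random order and taking the first $m$ indices. Let
$R$ consist of the first $m-1$ indices other than $j$. This set depends only on the relative
order of the indices other than $j$, so it is uniformly distributed and independent of the
position of $j$. The sample consists of $R$ and one more index $K$, and $K=j$ exactly if $j$
is in one of the first $m$ positions.

Fix the order. Since the entries are independent, the answer on $\D_{j,w}$ lies in $S$ with
probability $g_R(w)$ if $K=j$, and with probability $\E[g_R(I_K)]$ otherwise. This number is
always between $\inf g_R$ and $\sup g_R$, and it depends on $w$ only if $K=j$. Averaging over
the order gives $a\le P_w\le b$ and
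\[ P_v-P_w\ \le\ \E\bigl[\mathbf 1_{K=j}\cdot(\sup g_R-\inf g_R)\bigr]\ =\ \lambda\,(b-a), \]
because the event $K=j$ has probability $\lambda$ and is independent of $R$. \qed
\end{proof}

\section{Privacy Amplification by Subsampling}\label{sec:amp}

\subsection{Sampling without Replacement}\label{sec:wor}

The following is Theorem~1 of \cite{BR25b}.

\begin{theorem}\label{thm:main}
For every database distribution $\mu$, query $F$ and $1\le m\le n$, the mechanism
$F\circ\SAMP_{\T_{n,m}}$ achieves
\[ \Bigl(\log\bigl(1+\tfrac mn(e^\ee-1)\bigr),\ \tfrac mn\,\SPC_{F,\mu,\T_{n,m}}(\ee)\Bigr)
   \text{-statistical privacy for $\mu$.} \]
\end{theorem}

\begin{proof}
Fix $j,S,v,w$ and write $\delta=\SPC^j_{F,\mu,\T_{n,m}}(\ee)$. By Definition~\ref{def:spc},
$\sup g_R\le e^\ee\inf g_R+\delta^j_{R\cup\{j\}}(\ee)$. Since $R\cup\{j\}$ is uniform among
the samples containing $j$, averaging gives $b\le e^\ee a+\delta$. By
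Lemma~\ref{lem:interval},
\begin{equation}\label{eq:main}
  P_v-P_w\ \le\ \lambda(b-a)\ \le\ \lambda\bigl((e^\ee-1)\,a+\delta\bigr)
  \ \le\ \lambda(e^\ee-1)\,P_w+\lambda\delta .
\end{equation}
Adding $P_w$ to both sides proves the theorem. \qed
\end{proof}

\begin{remark}\label{rem:asym}
The resulting bound on $P_v-P_w$ also holds if $F$ is not symmetric. Let $\tilde F$ permute
its arguments at random and then apply $F$. This query is symmetric and has the same
probabilities $P_w$. A supremum of averages is at most the average of the suprema, so
$\delta^j_\tau$ for $\tilde F$ is at most the average of the corresponding values for $F$
over all reorderings of $\tau$. Hence passing to $\tilde F$ does not increase $\SPC^j$.
\end{remark}

If all entries have the same distribution $\bar\mu$, then
$\delta^j_\tau=\Phi_{\bar\mu^m,F}$ for every injective $\tau$ of size $m$ that contains $j$.
Thus the second parameter becomes $\frac mn\Phi_{\bar\mu^m,F}(\ee)$, which is Corollary~1 of
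\cite{BR25b}. If all entries are constants and $F$ is an $(\ee,\delta)$-DP mechanism, then
$\delta^j_\tau(\ee)\le\delta$, and we recover the DP theorem of \cite{U17,BBG18}.

\subsection{Poisson Sampling}

Poisson sampling with rate $\gamma$ keeps each index independently with probability $\gamma$.
As in \cite[Theorem~2]{BR25b}, it is handled by conditioning on the sample size.

\begin{corollary}
Put $\ee_m=\log(1+\frac nm(e^\ee-1))$. Answering $F$ on a Poisson sample with rate $\gamma$
achieves $(\ee,\delta^\star)$-statistical privacy, where
\[ \delta^\star=\sum_{m=1}^n\binom nm\gamma^m(1-\gamma)^{n-m}\ \frac mn\
   \SPC_{F,\mu,\T_{n,m}}(\ee_m). \]
\end{corollary}

\begin{proof}
Given its size $m\ge1$, the sample is drawn without replacement. By Theorem~\ref{thm:main}
with $\ee_m$, the conditional probabilities satisfy
$P_v\le e^\ee P_w+\frac mn\SPC_{F,\mu,\T_{n,m}}(\ee_m)$. For size $0$ they are equal. Now
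average over the size. \qed
\end{proof}

\subsection{Sampling with Replacement}

Here $\tau$ is uniform on $\{1,\dots,n\}^m$ with $1\le m\le n$, and $P_w$ refers to this
technique. Let $\SPC_k(\ee)$ be the maximum over $j$ of the expectation of
$\delta^j_\tau(\ee)$, given that $j$ is drawn exactly $k$ times. Since $\delta^j_\tau=0$ for
$j\notin\tau$,
\[ \E[\delta^j_\tau(\ee)]\ \le\ \delta^+:=\sum_{k=1}^m\binom mk
   \Bigl(\frac1n\Bigr)^k\Bigl(1-\frac1n\Bigr)^{m-k}\SPC_k(\ee). \]

Theorem~3 of \cite{BR25b} makes two further assumptions. First, $W$ carries a (measurable)
total order and $F$ is deterministic, real-valued and \emph{monotone}, that is, nondecreasing
in each argument. Second, $\mu$ is \emph{$F$-samplable}: for all templates $\sigma,\tau$ of
the sample size and all $j,v,w,\ee$, the supremum in the privacy curve of
$F(\SAMP_\sigma(\D_{j,v}))$ and $F(\SAMP_\tau(\D_{j,w}))$ is attained at a closed half-line
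or at the empty set.

Part (a) below needs neither assumption. Part (b) implies the theorem of \cite{BR25b} for
$m\le n$, which is stated with the coefficients $\frac nm\binom nk\ge\binom mk$. We include
it for completeness. Its proof keeps the coupling of \cite{BR25b} and the idea of Lemma~5
there.

\begin{theorem}
Answering $F$ on a sample of size $m$ drawn with replacement achieves
$(\log(1+\eta(e^\ee-1)),\,\delta^+)$-statistical privacy
\begin{itemize}
\item[(a)] with $\eta=m/n$, for all $F$ and $\mu$;
\item[(b)] with $\eta=1-(1-1/n)^m$, if $F$ is monotone and $\mu$ is $F$-samplable.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Condition on which positions of $\tau$ hold equal indices. If there are $d$ distinct
indices, then listed by first occurrence they are distributed as $\T_{n,d}$, a classical
observation in survey sampling \cite{B58}. The answer is a fixed, possibly asymmetric, query
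on these $d$ entries. By \eqref{eq:main} and Remark~\ref{rem:asym},
\[ P_v-P_w\ \le\ \tfrac dn(e^\ee-1)P_w+\E[\delta^j_\tau(\ee)] \]
holds for the conditional probabilities and expectation. Bound $d$ by $m$ and average.

(b) Write $p_w(\tau)=\Pr[F(\SAMP_\tau(\D_{j,w}))\in S]$ for a fixed template $\tau$. If
$j\in\sigma$, call $\tau$ a \emph{refill} of $\sigma$ if the two agree outside the positions
where $\sigma$ holds $j$. In particular, $\sigma$ is a refill of itself. We claim that for
every refill and every $S$,
\begin{equation}\label{eq:refill}
  p_v(\sigma)\ \le\ e^\ee p_w(\tau)+\delta^j_\sigma(\ee).
\end{equation}
By samplability it suffices to consider half-lines. Let $S=[t,\infty)$; for $(-\infty,t]$
reverse the orders. Let $Y$ be the least entry of $\D_{j,w}$. If $Y\ge x$, then
$\SAMP_\sigma(\D_{j,x})\le\SAMP_\tau(\D_{j,w})$ in every coordinate. Monotonicity gives
$p_x(\sigma)\le p_w(\tau)+\Pr[Y<x]$. Moreover $\inf_x\Pr[Y<x]=0$, because $Y$ is smaller than
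the minimum of $N$ independent copies of itself with probability at most $1/(N+1)$. Thus
$\inf_x p_x(\sigma)\le p_w(\tau)$, and \eqref{eq:refill} follows from the definition of
$\delta^j_\sigma$.

Now let $\sigma$ be uniform among the templates containing $j$, and let $a(\sigma)$ be the
minimum of $p_w$ over its refills. Keep $\sigma$ with probability $\eta$, and otherwise
replace each occurrence of $j$ by an independent uniform index different from $j$. The result
is a refill of $\sigma$ and is uniform on $\{1,\dots,n\}^m$. Hence $\E[a(\sigma)]\le P_w$,
and by \eqref{eq:refill}
\begin{align*}
  P_v-P_w\ =\ \eta\,\E[p_v(\sigma)-p_w(\sigma)]
  \ &\le\ \eta\,\E\bigl[(e^\ee-1)\,a(\sigma)+\delta^j_\sigma(\ee)\bigr]\\
  &\le\ \eta(e^\ee-1)P_w+\delta^+ ,
\end{align*}
as required. \qed
\end{proof}

The rate in (b) is not valid for all queries. Take $n=m=2$ and $\ee>0$, let each entry be a
bit that equals $1$ with probability $1/(1+e^\ee)$, and let $F$ be the parity. A template
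containing $j$ gives either a constant answer or randomized response on $I_j$, so
$\delta^+=0$. But for $S=\{1\}$ we have $P_1=e^\ee P_0>0$. Thus the bound in (a) is attained.

\section{Trade-off Functions for Statistical Privacy}\label{sec:tradeoff}

Lemma~\ref{lem:interval} places the point $(P_w,P_v)$ in a hexagon. To get the subsampling
theorem for the trade-off functions of Dong, Roth and Su \cite{DRS22}, it is enough to check
the corners.

\begin{definition}[$T$-Statistical Privacy]\upshape
The \emph{trade-off function} of $X$ and $Y$ is
$T_{X,Y}(p):=\inf\{\Pr[Y\notin S] : \Pr[X\in S]\le p\}$ for $p\in[0,1]$. Given a trade-off
function $T$, a mechanism $M$ achieves \emph{$T$-statistical privacy} if
$T_{M(\D_{j,w}),M(\D_{j,v})}\ge T$ for all $j,v,w$.
\end{definition}

Since $T$ is nonincreasing, this is equivalent to requiring $T(p)\le1-q$ whenever $p$ and $q$
are the probabilities of the same event under $M(\D_{j,w})$ and $M(\D_{j,v})$. Put
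\[ T_\lambda(s):=\lambda T(s)+(1-\lambda)(1-s),\qquad
   T_\lambda^{-1}(p):=\inf\{s\in[0,1] : T_\lambda(s)\le p\}. \]
The sampling operator $\Psi_\lambda(T):=\min\{T_\lambda,T_\lambda^{-1}\}^{\star\star}$ of
\cite{DRS22} gives the largest lower semicontinuous convex function on $[0,1]$ below
$T_\lambda$ and $T_\lambda^{-1}$. This function is nonnegative and vanishes at $1$, so it is
nonincreasing as well. For identically distributed entries the next result is Theorem~5 of
\cite{BR25b}.

\begin{theorem}
Suppose that $F$ achieves $T$-statistical privacy on every database formed by $m$ distinct
entries of $\D$. Then $F\circ\SAMP_{\T_{n,m}}$ achieves $\Psi_{m/n}(T)$-statistical privacy
for $\mu$.
\end{theorem}

\begin{proof}
Use the notation of Lemma~\ref{lem:interval}. We must show that $(P_w,P_v)$ belongs to the
closed convex set
\[ G=\{(p,q)\in[0,1]^2 : \Psi_\lambda(T)(p)\le1-q\}. \]
Let $s,t$ be values of $g_R$ and $r=(1-\lambda)s+\lambda t$. The hypothesis, applied to $S$
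and to its complement, gives $T(s)\le1-t$ and $T(1-s)\le t$. Therefore $T_\lambda(s)\le1-r$
and $T_\lambda(1-s)\le r$, and the latter implies $T_\lambda^{-1}(r)\le1-s$. Thus $(s,r)$ and
$(r,s)$ lie in $G$.

As $G$ is closed, they also lie in $G$ for $s,t\in\{\inf g_R,\sup g_R\}$. As $G$ is convex,
we may average over $R$ and get the same for $s,t\in\{a,b\}$. With $h=\lambda(b-a)$ the
resulting points are
\[ (a,a),\quad(a,a+h),\quad(b-h,b),\quad(b,b),\quad(b,b-h),\quad(a+h,a). \]
Their convex hull is $\{(p,q)\in[a,b]^2 : |p-q|\le h\}$, which contains $(P_w,P_v)$ by
Lemma~\ref{lem:interval}. \qed
\end{proof}

\section{Conclusion}

Amplification by sampling without replacement reduces to a statement about a function of one
variable. The probability of an event stays in an interval $[a,b]$, and the critical entry
moves it by at most $\frac mn(b-a)$. The bounds for $(\ee,\delta)$-pairs and for trade-off
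functions differ only in what the privacy of the query says about $a$ and $b$.

Independence of the entries was used to treat the last sampled value as independent of the
other $m-1$. It would be interesting to know how much of the argument survives for weakly
dependent entries. Such entries arise, for example, once an adversary has seen the answers to
earlier queries.

\end{document}
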